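\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cW}{\mathcal W}
\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}
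\newcommand{\cK}{\mathcal K}
\newcommand{\bp}{\mathbf p}
\newcommand{\bx}{\mathbf x}
\newcommand{\fg}{\mathfrak g}
\newcommand{\Cl}{C_{\mathrm{loc}}}

\title{Convergence of GMRES with the ORAS domain decomposition preconditioner for dissipative non-self-adjoint or indefinite problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove convergence bounds for GMRES with the one-level preconditioner ORAS (Optimized Restricted Additive Schwarz), applied to a generic dissipative linear system, which may be non-self-adjoint or indefinite. On decompositions without cross points, an exact energy identity shows that the preconditioned operator, reduced to the interfaces, is accretive with respect to a form that involves only the overlap. Neither a large overlap nor a small commutator is needed. For absorbing transmission conditions and uniformly stable subdomain and overlap problems, the number of iterations is bounded by a power of the norm of the inverse matrix, with an exponent that depends only on local quantities. In particular, uniform well-posedness implies weak scalability. The same holds with cross points if the subdomains are prolonged along the overlap by a logarithmic number of layers. When the form is sectorial we identify the optimal exponent. Examples show that dissipativity and the condition at cross points cannot be dropped. For the heterogeneous coercive reaction-convection-diffusion equation on strips, the bound is uniform in the mesh size, in the number of subdomains and in the vanishing viscosity limit. For a thin overlap $\delta$, fixed coefficients and a suitable Robin parameter, it is $O(\delta^{-1/3}\log(1/\delta))$.

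\medskip\noindent
\textbf{Keywords} Non-self-adjoint problems $\cdot$ indefinite problems $\cdot$ domain decomposition $\cdot$ optimized Schwarz methods $\cdot$ GMRES $\cdot$ reaction-convection-diffusion equation

\noindent
\textbf{Mathematics Subject Classification} 65N55 $\cdot$ 65F08 $\cdot$ 65F10
\end{abstract}

\section{Introduction}

Wave propagation and convection-diffusion problems lead to linear systems that lie outside the classical theory of Schwarz preconditioners. A widely used one-level preconditioner for these systems is ORAS \cite{SGT}, the variant of restricted additive Schwarz \cite{CS} with Robin or absorbing transmission conditions. Its symmetrized version, SORAS, was analyzed by Graham, Spence and Zou \cite{GSZ} for the Helmholtz equation with absorption, and by Bonazzoli, Claeys, Nataf and Tournier \cite{BCNT} for generic non-self-adjoint or indefinite problems. These field of values estimates are useful when the commutators between the partition of unity and the local matrices are small, which calls for a generous overlap. In the experiments of \cite{BCNT} the overlap is a few elements wide and ORAS almost always converges faster than SORAS. The authors point out that no rigorous analysis of ORAS is available.

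Without overlap, the energy argument of Lions \cite{Lions} and Despr\'es \cite{Despres} applies very generally; see \cite{Claeys} for a discrete theory with cross points. With overlap this argument breaks down, and the fixed point iteration with Robin conditions may diverge \cite{Tran}. The known results rely on additional structure: Fourier analysis \cite{Gander,Dubois}, $M$-matrices \cite{FS}, symmetric coercive problems with conditions on the parameters or on the overlap \cite{Kimn,LS}, or particular convection-diffusion problems on strips \cite{NR}. For the Helmholtz equation on strips, a power of the iteration operator is a contraction under conditions on certain impedance-to-impedance maps \cite{GGGLS}, and the discrete method inherits this property on fine enough meshes \cite{GGS}. The two-level theory of \cite{NP} obtains a contraction by moving the large singular values of the local error operators into a coarse space.

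Here we show that an energy identity does survive in the presence of overlap. It does not make the iteration a contraction, but it keeps the spectrum away from the negative real axis, with a resolvent bound, and this is enough for GMRES. The structural hypothesis is dissipativity: the subassembled matrices and the transmission matrices have positive semidefinite Hermitian parts. On decompositions without cross points we obtain an explicit convergence bound whenever a certain form on the overlap is sectorial (Theorem~\ref{thm:main}). The exponent in this bound depends only on the angle of the form, and it is optimal. For absorbing transmission conditions we need no coercivity at all. If the local problems are uniformly stable, the number of iterations is polynomial in the norm of $A^{-1}$ (Theorem~\ref{thm:scal}). This second theorem allows cross points, provided that each subdomain follows the overlap for a logarithmic number of layers beyond the support of its partition of unity function. As far as we know, these are the first bounds for one-level ORAS on generic non-self-adjoint or indefinite problems that require no smallness condition.

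For the coercive reaction-convection-diffusion problem of \cite{BCNT} on strips, the bounds hold for every overlap and every nonnegative Robin parameter, uniformly in the mesh size, the number of subdomains and the vanishing viscosity limit. For a thin overlap they give, up to a logarithm, the iteration count $\delta^{-1/3}$ known from Fourier analysis of the fixed point iteration, now for bounded measurable coefficients.

The theory has limits. The constants in Theorem~\ref{thm:scal} depend on the local mesh, and outside the thin overlap regime the exponents can be large. Also, two hypotheses cannot simply be removed. With three subdomains meeting at a point, ORAS can be singular. Without dissipativity, a winding number can prevent scalability for every choice of periodic transmission conditions.

Section~\ref{sec:setting} describes the decomposition and the assumptions. Section~\ref{sec:general} contains the general theorems, their proofs and the counterexamples. Section~\ref{sec:rcd} treats the reaction-convection-diffusion equation.

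\section{Setting}\label{sec:setting}

Let $A\in\mathbb C^{n\times n}$ be the invertible matrix of a discretized problem in $\Omega\subset\mathbb R^d$. We write $(U,V)=V^*U$ and $\Re A=(A+A^*)/2$. The Euclidean norm and the induced matrix norm are denoted by $|\cdot|$, and $|V|_X$ is the norm of the entries of $V$ indexed by $X$.

Let $\Omega_1,\dots,\Omega_N$ be overlapping unions of mesh elements, and let $\cN_j$ be the set of unknowns of $\overline\Omega_j$. With restriction matrices $R_j$, local matrices $B_j$ and partition of unity matrices $D_j$, the ORAS preconditioner is
\begin{equation}\label{eq:oras}
M^{-1}\coloneqq\sum_{j=1}^N R_j^TD_jB_j^{-1}R_j .
\end{equation}
From now on, a vector or matrix attached to a subset of the unknowns is padded with zeros, and its inverse is taken on that subset. Thus $M^{-1}=\sum_jD_jB_j^{-1}$. We use right preconditioning and set $T=AM^{-1}$, $E=I-T$. The GMRES residual $r_m$ minimizes the norm of $\pi(T)r_0$ over the polynomials $\pi$ of degree at most $m$ with $\pi(0)=1$.

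The \emph{overlap zone} $O$ is the union of the elements that lie in at least two subdomains, and the rest of $\Omega_j$ is its \emph{core}. Let $\cN_O$ and $\cN_j^c$ be the unknowns of the closures of these regions. We call $\Sigma_j=\cN_j^c\cap\cN_O$ the \emph{face} of the $j$th core. We use only the following algebraic properties.
\begin{itemize}
\item The sets $\cN_j^c$ are pairwise disjoint, they cover all the unknowns together with $\cN_O$, and $\cN_j^c\subset\cN_j\subset\cN_j^c\cup\cN_O$.
\item $A=A_O+\sum_jA_j^c$, where $A_O$ is supported on $\cN_O$ and $A_j^c$ on $\cN_j^c$.
\item $D_j$ is diagonal, nonnegative and supported on $\cN_j$. Moreover $\sum_jD_j=I$, and $D_j=I$ on $\cN_j^c$.
\item A \emph{transmission matrix} $S_k$, supported on $\Sigma_k$, gives the condition that the neighbors of the $k$th core impose on that face. For a Robin condition it is a weighted boundary mass matrix.
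\end{itemize}
The property $D_j=I$ on $\cN_j^c$ holds whenever every $D_k$ vanishes on $\partial\Omega_k\setminus\partial\Omega$. Define
\[
B_O\coloneqq A_O+\sum_kS_k\ \text{ on }\cN_O,\qquad
\widetilde B_j\coloneqq A_j^c-S_j+B_O\ \text{ on }\cN_j^c\cup\cN_O .
\]
The matrix $\widetilde B_j$ is the local matrix of a subdomain made of the $j$th core and the whole overlap zone. The actual matrix $B_j$ differs from it only where $\partial\Omega_j$ cuts through $O$.

\begin{definition}\label{def:cut}
The \emph{cut} $\Gamma_j$ is the set of unknowns $i\in\cN_j$ such that the $i$th rows or the $i$th columns of $B_j$ and $\widetilde B_j$ differ. We require $\Gamma_j\cap\cN^c_j=\emptyset$. Let $\ell$ be the minimum over $j$ of the distance, in the undirected graph of $B_O$, from $\supp D_j\cap\cN_O$ to $\Gamma_j\cup(\cN_O\setminus\cN_j)$.

The decomposition has \emph{no cross points} if all the cuts are empty; then $\ell=\infty$. It is \emph{two-fold} if, in addition, $\cN_O$ splits into \emph{components} that are not coupled by $B_O$, each of which is contained in two of the sets $\cN_j$ and is disjoint from the others.
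\end{definition}

Strips, rings and concentric shells are two-fold. For a checkerboard or a graph partition, $\ell$ is increased by adding to $\Omega_j$ a few elements of $O$ beyond each cross point. The width of the overlap is left unchanged.

\begin{assumption}[Dissipativity]\label{as:diss}
The matrices $\Re A_O$, $\Re A_j^c$ and $\Re S_j$ are positive semidefinite, and $B_O$ and the $B_j$ are invertible.
\end{assumption}

The reaction-convection-diffusion problem of section~\ref{sec:rcd} satisfies this assumption. The sign conditions also hold, after multiplication by $\mathrm i$, for every self-adjoint indefinite problem with absorbing boundary and transmission conditions. An example is the heterogeneous Helmholtz equation without absorption, with the impedance operator $\partial_n-\mathrm ik$.

\section{General theory}\label{sec:general}

We reduce the preconditioned matrix to the responses of the overlap zone to sources placed on the faces. Let $\cP$ be the space of families $\bp=(p_j)_{j=1}^N$ of vectors on $\cN_O$ such that $B_Op_j$ is supported on $\Sigma_j$. For $\bp\in\cP$ we always write
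\[
P=\sum_kp_k,\qquad q_j=P-p_j .
\]
If the $\widetilde B_j$ are invertible, define $\cW:\mathbb C^n\to\cP$, $\cC:\cP\to\mathbb C^n$ and $\cT:\cP\to\cP$ by
\[
(\cW f)_j=(\widetilde B_j^{-1}f)|_{\cN_O}-B_O^{-1}f,\qquad
\cC\bp=\sum_j[D_j,A_O]\,p_j,\qquad \cT=I-\cW\cC ,
\]
where $[\cdot,\cdot]$ is the commutator. Set also $\widetilde M^{-1}=\sum_jD_j\widetilde B_j^{-1}$. Without cross points, $\widetilde B_j$ is the direct sum of $B_j$ and a diagonal block of $B_O$. It is then invertible, and $\widetilde M^{-1}=M^{-1}$.

The central object is the sesquilinear form
\begin{equation}\label{eq:g}
\fg(\bx,\bp)\coloneqq\sum_j\Bigl[(B_Ox_j,P)+(x_j,B_Op_j)-2\bigl((\Re S_j)x_j,P\bigr)\Bigr].
\end{equation}
It depends neither on the core matrices nor on the partition of unity. Put
\[
\tau(\bp)\coloneqq\sum_j\Re\bigl((B_O-S_j)p_j,p_j\bigr)\ge0 .
\]
Substituting $P=p_j+q_j$ in \eqref{eq:g} gives
\begin{align}
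\Re\fg(\bp,\bp)&=\tau(\bp)+\Re(A_OP,P)+\sum_j\Re(S_jq_j,q_j)\ \ge0,\label{eq:Reg}\\
\Im\fg(\bp,\bp)&=\sum_j\Im\bigl((B_O-2\Re S_j)p_j,q_j\bigr).\label{eq:Img}
\end{align}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:diss} hold, for a decomposition without cross points. Then $M^{-1}$ and $\cT$ are invertible. For every $\bp\in\cP$, with $u_j=\widetilde B_j^{-1}\cC\bp$,
\begin{equation}\label{eq:identity}
\boxed{\ \Re\fg(\cT\bp,\bp)=\sum_j\Re(A_j^cu_j,u_j)+\Re(A_OP,P)+\tau(\cT\bp)\ \ge 0 .\ }
\end{equation}
Suppose in addition that $\|\bp\|^2\coloneqq\Re\fg(\bp,\bp)$ defines a norm, as it does when $\Re A_O$ is positive definite. Let $K>0$ satisfy
\begin{equation}\label{eq:K}
|\Im\fg(\bp,\bp)|\le K\|\bp\|^2\qquad\text{for all }\bp\in\cP,
\end{equation}
and set $\beta_0=\arctan(1/K)$. Then
\begin{equation}\label{eq:sector}
\|(\cT+\lambda)^{-1}\|\le\frac1{|\lambda|\sin(\beta_0-|\arg\lambda|)}\qquad\text{for }|\arg\lambda|<\beta_0 .
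\end{equation}
Let $L,\Theta\ge1$ be upper bounds for $\|\cT\|$ and $\|\cT^{-1}\|$, and let $0<\beta<\beta_0$. The residuals of GMRES in any Hilbert norm $\|\cdot\|_*$ satisfy
\begin{equation}\label{eq:gmres}
\boxed{\ \frac{\|r_{m+2}\|_*}{\|r_0\|_*}\le\frac{3\,C_0L\Theta}{\vartheta\sin(\beta_0-\beta)}\,(1-\vartheta)^m,\qquad
\vartheta=\tfrac19(16L\Theta)^{-\pi/(2\beta)},\ }
\end{equation}
where $C_0=\|\cC\|\,\|\cW E\|$, the operator norms being taken between $\|\cdot\|$ and $\|\cdot\|_*$.
\end{theorem}

The second theorem is stated in the Euclidean norm. It needs neither \eqref{eq:K} nor any coercivity, and it allows cross points.

\begin{theorem}\label{thm:scal}
Let Assumption~\ref{as:diss} hold, with $\Re S_j$ positive definite on $\Sigma_j$. Let $\Cl\ge2$ be an upper bound for the number of subdomains containing any given unknown and for the Euclidean norms of
\[
A_O,\quad A_j^c,\quad S_j,\quad(\Re S_j)^{-1},\quad B_j,\quad B_j^{-1},\quad B_O^{-1}.
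\]
Set $\kappa=\max(2,|A^{-1}|)$ and $\kappa_O=|B_O||B_O^{-1}|$. There is an absolute constant $C$ with the following property. If
\begin{equation}\label{eq:ell}
\ell\ge C\kappa_O\log(\Cl\kappa),
\end{equation}
which is always the case without cross points, then $M^{-1}$ is invertible and standard GMRES satisfies
\begin{equation}\label{eq:scal}
\boxed{\ |r_m|\le\kappa^{\gamma}\exp(-m\kappa^{-\gamma})\,|r_0|,\qquad\gamma=\Cl^{\,C}.\ }
\end{equation}
\end{theorem}

\begin{remark}
In a weak scaling test the local problems keep their size while $N$ grows. If $\Cl$ and $|A^{-1}|$ stay bounded and \eqref{eq:ell} holds, the number of iterations stays bounded. If instead $|A^{-1}|$ grows polynomially in $N$, the number of iterations is at most polynomial in $N$. Without cross points, $\Cl$ is bounded as soon as only finitely many local configurations occur.
\end{remark}

The proofs use two lemmas. The first one does not require dissipativity.

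\begin{lemma}\label{lem:red}
Suppose that $B_O$ and the $\widetilde B_j$ are invertible.
\begin{enumerate}
\item[(i)] $I-A\widetilde M^{-1}=\cC\cW$.
\item[(ii)] For $\bp\in\cP$, the family $\bp'=\cW\cC\bp$ is the only element of $\cP$ for which there are vectors $u_j$ on $\cN_j^c$ with
\begin{equation}\label{eq:core}
(A_j^c-S_j)u_j+B_Op_j'=0,\qquad u_j=p_j'+q_j\ \text{ on }\Sigma_j .
\end{equation}
The vector $u_j$ is the restriction of $\widetilde B_j^{-1}\cC\bp$ to $\cN_j^c$.
\item[(iii)] $\cT$ is invertible. With $g=\cC\bx$ and $V=A^{-1}g$, we have $\cT^{-1}\bx=\bx+\bp'$, where
\begin{equation}\label{eq:inv}
B_Op_j'=(S_j-A_j^c)V=D_j(B_OV-g).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u_j=\widetilde B_j^{-1}f$ and $z=B_O^{-1}f$. The matrix $\widetilde B_j-B_O$ is supported on $\cN_j^c$, so $B_O(u_j-z)$ is supported on $\Sigma_j$. Thus $\cW f\in\cP$.

(i) The vector $D_ju_j$ vanishes on the other cores, so $AD_ju_j=\widetilde B_jD_ju_j$. Also $D_jf=D_j\widetilde B_ju_j$, and $D_j$ commutes with every $A_k^c$ and $S_k$. Hence
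\begin{equation}\label{eq:Ef}
f-A\widetilde M^{-1}f=\sum_j[D_j,A_O]u_j=\sum_j[D_j,A_O](u_j-z),
\end{equation}
where we used $\sum_jD_j=I$.

(ii) Since $[D_j,A_O]=[D_j,B_O]$ and $D_jB_Op_j=B_Op_j$, we have
\begin{equation}\label{eq:Cp}
\cC\bp=B_Oz,\qquad z=P-\sum_jD_jp_j,\qquad z=q_j\ \text{ on }\Sigma_j .
\end{equation}
Therefore \eqref{eq:core} says exactly that the vector equal to $u_j$ on $\cN_j^c$ and to $p_j'+z$ on $\cN_O$ solves $\widetilde B_jv=\cC\bp$.

(iii) The equation $AV=g$ reads $B_OV-g=\sum_j(S_j-A_j^c)V$. The left side is supported on $\cN_O$, so the $j$th term is supported on $\Sigma_j$. Thus \eqref{eq:inv} defines an element $\bp'\in\cP$, and $V=\sum_kp_k'+B_O^{-1}g$ on $\cN_O$. By \eqref{eq:Cp}, $V=p_j'+\sum_{k\ne j}(p_k'+x_k)$ on $\Sigma_j$. So \eqref{eq:core} holds with $u_j=V|_{\cN_j^c}$ and $\bp=\bx+\bp'$, which means $\cT\bp=\bx$. Hence $\cT$ is onto, and so invertible.
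\end{proof}

The second lemma turns a resolvent bound into a polynomial bound. It sums the Neumann series through a conformal map, as in the Euler methods of \cite{NV}.

\begin{lemma}\label{lem:poly}
Let $0<r\le\frac12$, $R\ge2$, $0<\beta<\frac\pi2$, and
\[
\cD=\{|\lambda|<r\}\cup\{|\arg\lambda|<\beta\}\cup\{|\lambda|>R\}.
\]
Let $X$ be an operator on a finite-dimensional normed space with $\|(1+\lambda)(X+\lambda)^{-1}\|\le\mu$ on $\cD$. For every $m$ there is a polynomial $\pi$ of degree at most $m$ such that $\pi(0)=1$ and
\[
\|\pi(X)\|\le\mu\|X\|\,\vartheta^{-1}(1-\vartheta)^m,\qquad\vartheta=\tfrac19(4R/r)^{-\pi/(2\beta)} .
\]
\end{lemma}

\begin{proof}
The domain $\cD\cup\{\infty\}$ is simply connected. Let $\varphi$ map the unit disc conformally onto it, with $\varphi(0)=\infty$ and $\varphi(\rho)=0$ for some $\rho\in(0,1)$. The hyperbolic distance from $0$ to $\infty$ in this domain is $\log\frac{1+\rho}{1-\rho}$. We bound it by passing through $r/2$ and $2R$, and comparing with the small disc, the sector and the exterior disc in turn:
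\[
\log\frac{1+\rho}{1-\rho}\le\log3+\frac{\pi}{2\beta}\log\frac{4R}r+\log3 .
\]
Hence $1-\rho\ge\vartheta$.

The function $w=1/(1+\varphi)$ is holomorphic in the disc, with $w(0)=0$ and $w(\rho)=1$. The operator function
\[
\bigl(I-w(\xi)(I-X)\bigr)^{-1}=(1+\varphi(\xi))(X+\varphi(\xi))^{-1}=\sum_{k\ge0}\xi^kQ_k
\]
is holomorphic and bounded by $\mu$, so $\|Q_k\|\le\mu$. Since $w(0)=0$, the coefficient $Q_k$ is a polynomial in $X$ of degree at most $k$. At $\xi=\rho$ the sum is $X^{-1}$. It remains to take $\pi(X)=I-X\sum_{k<m}\rho^kQ_k=X\sum_{k\ge m}\rho^kQ_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:red}, $\cT=I-\cW\cC$ is invertible, and therefore so is $T=I-\cC\cW$.

Let $\bx=\cT\bp$. In \eqref{eq:core} we then have $p_j'=p_j-x_j$, and $u_j=P-x_j$ on $\Sigma_j$. Testing \eqref{eq:core} with $u_j$ gives
\[
(A_j^cu_j,u_j)-\bigl(S_j(P-x_j),P-x_j\bigr)+\bigl(B_O(p_j-x_j),P-x_j\bigr)=0 .
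\]
Take real parts, expand, and sum over $j$. The terms without $\bx$ give $\sum_j\Re(A_j^cu_j,u_j)$ and
\[
\Re(B_OP,P)-\sum_j\Re(S_jP,P)=\Re(A_OP,P).
\]
The terms quadratic in $\bx$ give $\tau(\bx)$, and the mixed terms give $-\Re\fg(\bx,\bp)$. This proves \eqref{eq:identity}. The computation only used Lemma~\ref{lem:red}, so it is valid whenever the $\widetilde B_j$ are invertible.

Now assume \eqref{eq:K}. In the inner product of $\|\cdot\|$, the form $\fg$ is represented by $I+\mathrm iH$ with $H$ self-adjoint and $\|H\|\le K$. Thus
\begin{equation}\label{eq:gcont}
|\fg(\bx,\bp)|\le\sqrt{1+K^2}\,\|\bx\|\|\bp\| .
\end{equation}
For $\bx=(\cT+\lambda)\bp$, identity \eqref{eq:identity} yields
\[
(\Re\lambda-K|\Im\lambda|)\|\bp\|^2\le\Re\bigl(\lambda\fg(\bp,\bp)\bigr)\le\Re\fg(\bx,\bp).
\]
Since $\Re\lambda-K|\Im\lambda|=\sqrt{1+K^2}\,|\lambda|\sin(\beta_0-|\arg\lambda|)$, we obtain \eqref{eq:sector}.

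Finally apply Lemma~\ref{lem:poly} to $\cT$, with $r=1/(2\Theta)$ and $R=2L$. Neumann series bound $\|(1+\lambda)(\cT+\lambda)^{-1}\|$ by $3\Theta$ for $|\lambda|<r$ and by $3$ for $|\lambda|>R$. On the rest of $\cD$, \eqref{eq:sector} gives the bound $\mu=3\Theta/\sin(\beta_0-\beta)$. The polynomial $(1-t)^2\pi(t)$ is admissible at step $m+2$, and
\[
\pi(T)E^2=\cC\,\pi(\cT)\,\cW E .
\]
This gives \eqref{eq:gmres}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scal}]
We write $a\lesssim b$ if $a\le\Cl^{\,C}b$ for an absolute constant $C$, and set $\eta=\exp(-\ell/(16\kappa_O))$. By \eqref{eq:ell} we may suppose that $\ell\ge4$ and that $\eta\kappa$ is smaller than any prescribed negative power of $\Cl$.

\emph{Step 1: decay along the overlap zone.}
If $X,Y\subset\cN_O$ are at distance $t$ and $f$ is supported on $Y$, then
\begin{equation}\label{eq:decay}
|B_O^{-1}f|_X\le2|B_O^{-1}|\,e^{-t/(8\kappa_O)}|f| .
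\end{equation}
This is the Combes--Thomas argument \cite{CT}. The matrix $B_O$ is block tridiagonal with respect to the level sets of $\dist(\cdot,Y)$. Conjugation by $\exp(s\dist(\cdot,Y))$, with $s=1/(8\kappa_O)$, therefore changes it by at most $2\sinh(s)|B_O|\le1/(2|B_O^{-1}|)$. A Neumann series gives \eqref{eq:decay}.

Fix $j$. Let $\theta$ be the indicator of $\cN_j^c$ and of the unknowns within distance $\ell/2$ of $\supp D_j\cap\cN_O$ (at finite distance, if $\ell=\infty$). The commutator $[B_O,\theta]$ only involves a set $Z$ of unknowns at distance at least $\ell/2-1$ from both $\Sigma_j$ and $\Gamma_j\cup(\cN_O\setminus\cN_j)$. Let $v$ be a vector on $\cN_j^c\cup\cN_O$ and $g=\widetilde B_jv$. Then
\[
B_j\theta v=\theta g+[B_O,\theta]v,\qquad v|_{\cN_O}=B_O^{-1}\bigl(g+(S_j-A_j^c)\theta v\bigr).
\]
The first relation gives $|\theta v|\lesssim|\theta g|+|v|_Z$. The second one and \eqref{eq:decay} give $|v|_Z\lesssim|B_O^{-1}g|_Z+\eta|\theta v|$. Absorbing the last term,
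\begin{equation}\label{eq:cut}
|\theta v|\lesssim|\theta g|+|B_O^{-1}g|_Z .
\end{equation}
Using the second relation again, $|v|\lesssim|g|$. So $\widetilde B_j$ is invertible and $|\widetilde B_j^{-1}|\lesssim1$.

\emph{Step 2: the reduced operators.}
Equip $\cP$ with the norm $|\bp|^2=\sum_j|B_Op_j|^2$. The faces are disjoint, so $|P|^2+\sum_j|p_j|^2\lesssim|\bp|^2$. By convexity, $|\sum_jD_jv_j|^2\le\sum_j|v_j|^2_{\supp D_j}$ for all vectors $v_j$. From \eqref{eq:g}, \eqref{eq:Cp} and \eqref{eq:inv} we get
\[
|\fg(\bx,\bp)|\lesssim|\bx||\bp|,\qquad|\cC|\lesssim1,\qquad|\cT^{-1}|\lesssim\kappa .
\]
Given $f$, let $\tilde u_j=\widetilde B_j^{-1}f$ and $z=B_O^{-1}f$, and let $z_j$ be the restriction of $z$ to $\Sigma_j$. Then
\[
\widetilde B_j(\tilde u_j-z+z_j)=f|_{\cN_j^c\setminus\Sigma_j}+B_Oz_j,
\]
so $|\tilde u_j-z|\lesssim|f|_{\cN_j^c\setminus\Sigma_j}+|z|_{\Sigma_j}$. Summing the squares,
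\begin{equation}\label{eq:sums}
|\cW|\lesssim1,\qquad\sum_j|\tilde u_j|^2_{\cN_j}\lesssim|f|^2 .
\end{equation}
For $f=\cC\bp$ the same estimate, together with \eqref{eq:Cp} and \eqref{eq:Reg}, gives
\begin{equation}\label{eq:abs}
|\cW\cC\bp|^2\lesssim\sum_j|q_j|_{\Sigma_j}^2\lesssim\Re\fg(\bp,\bp).
\end{equation}

\emph{Step 3: the resolvent.}
Let $\lambda>0$ and $\bx=(\cT+\lambda)\bp$. By \eqref{eq:identity}, $\lambda\Re\fg(\bp,\bp)\lesssim|\bx||\bp|$. Since $(1+\lambda)\bp=\bx+\cW\cC\bp$, estimate \eqref{eq:abs} gives
\[
(1+\lambda)^2|\bp|^2\lesssim|\bx|^2+\lambda^{-1}|\bx||\bp| .
\]
Hence $|(\cT+\lambda)^{-1}|\lesssim1/\lambda$. By Neumann series, this bound extends to a sector $|\arg\lambda|<\beta$ with $1/\beta\lesssim1$, and $|(\cT+\lambda)^{-1}|\lesssim\kappa$ on a domain $\cD$ as in Lemma~\ref{lem:poly} with $1/r\lesssim\kappa$ and $R\lesssim1$. On this domain,
\[
(1+\lambda)(A\widetilde M^{-1}+\lambda)^{-1}=I+\cC(\cT+\lambda)^{-1}\cW
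\]
has norm $\lesssim\kappa$.

\emph{Step 4: return to $M^{-1}$.}
Apply \eqref{eq:cut} to $v=\tilde u_j|_{\cN_j}-B_j^{-1}f$. Here $g=\widetilde B_jv$ vanishes on $\cN_j\setminus\Gamma_j$. So $\theta g=0$, and \eqref{eq:decay} gives
\[
|\theta v|\lesssim\eta|v|\lesssim\eta\bigl(|\tilde u_j|_{\cN_j}+|f|_{\cN_j}\bigr).
\]
With \eqref{eq:sums} this yields $|M^{-1}-\widetilde M^{-1}|\lesssim\eta$. Since $|A|\lesssim1$ and $|1+\lambda|\ge1/2$ on $\cD$, the smallness of $\eta\kappa$ implies
\[
|(1+\lambda)(T+\lambda)^{-1}|\lesssim\kappa\qquad\text{on }\cD .
\]
In particular $T$ is invertible. Lemma~\ref{lem:poly} gives \eqref{eq:scal}, the powers of $\Cl$ being absorbed into $\kappa^\gamma$ because $\kappa\ge2$.
\end{proof}

\subsection{Comments on the assumptions}\label{subsec:comments}

For coercive problems, all the constants of Theorem~\ref{thm:main} are controlled by the counterparts on $O$ of the partition of unity and commutator constants of \cite{BCNT}. These need not be small.

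Suppose that $\Re A_O$ and the $\Re A_j^c$ are positive definite on their sets of unknowns. Let $\|v\|_O^2=\Re(A_Ov,v)$, with dual norm $\|\cdot\|_{O'}$, and let
\begin{equation}\label{eq:CD}
\|D_jv\|_O\le C_D\|v\|_O,\qquad\|[D_j,A_O]v\|_{O'}\le C_{DA}\|v\|_O,\qquad\cK\coloneqq2C_D+C_{DA}\ge1 .
\end{equation}
Let $F_j$ be the restriction of $\Re(A_j^c+A_O)$ to $\cN_j$, and measure residuals in the norm
\begin{equation}\label{eq:star}
\|f\|_*^2=\sum_j(F_j^{-1}f,f).
\end{equation}

\begin{corollary}\label{cor:coercive}
In this coercive setting, let the decomposition be two-fold and let $\Re S_j\ge0$. Then $\tau(\bp)\le\|\bp\|^2\le3\tau(\bp)$, and in Theorem~\ref{thm:main} one can take
\[
K\le\cK,\qquad L=3\sqrt{1+K^2},\qquad\Theta\le1+4\cK^2,\qquad C_0\le14\cK^2 .
\]
The value of $L$ is valid for any $K$ satisfying \eqref{eq:K}. Consequently GMRES in the norm \eqref{eq:star} reduces the residual by a factor $\varepsilon\in(0,1)$ in at most $(2\cK)^{C\cK}\log(2/\varepsilon)$ iterations, where $C$ is an absolute constant.
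\end{corollary}

\begin{proof}
On the component shared by $j$ and $k$, only $p_j$ and $p_k$ are nonzero, $q_j=p_k$, and $D_k=I-D_j$. So the last two terms of \eqref{eq:Reg} add up to at most $2\tau(\bp)$. By \eqref{eq:identity} and \eqref{eq:gcont},
\[
\|\cT\bp\|^2\le3\tau(\cT\bp)\le3\sqrt{1+K^2}\,\|\cT\bp\|\|\bp\|,
\]
which gives $L$.

Next, $D_jB_Op_j=B_Op_j$ and $D_jB_Oq_j=0$. Hence $(B_Op_j,q_j)=((D_jB_O+B_O^*D_j)p_j,q_j)$. Since $D_jS_k=S_kD_j=\delta_{jk}S_k$, it follows that
\[
\bigl((B_O-2\Re S_j)p_j,q_j\bigr)=\bigl(([D_j,A_O]+2(\Re A_O)D_j)p_j,q_j\bigr).
\]
In \eqref{eq:Img}, each component thus contributes at most $2\cK\|p_j\|_O\|p_k\|_O$, with the norms taken on that component. This gives $K\le\cK$.

We now bound $\Theta$. On each component, $g=\cC\bx$ equals $[D_j,A_O](x_j-x_k)$, so
\begin{equation}\label{eq:Cbound}
\|\cC\bx\|_{O'}\le\sqrt2\,\cK\|\bx\| .
\end{equation}
By coercivity, $V=A^{-1}g$ satisfies $\|V\|_O\le\|g\|_{O'}$, and $v=B_O^{-1}h$ satisfies $\Re(B_Ov,v)\le\|h\|_{O'}^2$ for every $h$. Formula \eqref{eq:inv} reads
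\[
p_j'=D_jV|_{\cN_O}+B_O^{-1}\bigl([D_j,A_O]V-D_jg\bigr),
\]
and $D_jV$ vanishes on the faces $\Sigma_k$ with $k\ne j$. Each component is counted twice, so $\tau(\bp')^{1/2}\le\sqrt2\,\cK\|g\|_{O'}\le2\cK^2\|\bx\|$. Therefore $\|\cT^{-1}\|\le1+2\sqrt3\,\cK^2$.

It remains to bound $C_0$. The local solutions $u_j=B_j^{-1}f$ satisfy $\sum_j\Re(B_ju_j,u_j)\le\|f\|_*^2$. By \eqref{eq:Ef}, $Ef$ is supported on $\cN_O$ and $\|Ef\|_{O'}\le\sqrt2\,\cK\|f\|_*$. For $g$ supported on $\cN_O$ we have $\|g\|_*\le\sqrt2\|g\|_{O'}$. Estimating the two terms of $\cW g$ separately gives $\tau(\cW g)^{1/2}\le2\sqrt2\|g\|_{O'}$. With \eqref{eq:Cbound}, we find $\|\cC\|\le2\cK$ and $\|\cW E\|\le4\sqrt3\,\cK$.

The iteration count follows from \eqref{eq:gmres} with $K=\cK$ and $\beta=\beta_0/2\ge\pi/(8\cK)$.
\end{proof}

We now show that the exponent is optimal and that the two main hypotheses cannot be dropped. We use the following fact \cite{GG,Joubert}. If $T$ has mutually orthogonal eigenvectors with eigenvalues $t_1,\dots,t_s$, then some $r_0$ in their span satisfies
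\begin{equation}\label{eq:worst}
|r_m|/|r_0|=\min_{\pi}\max_i|\pi(t_i)| .
\end{equation}
For fixed $m$, if the sets $\{t_i\}$ converge to an infinite compact set, the right side converges to the corresponding min-max value on that set, because the polynomials form a finite-dimensional space.

\begin{proposition}[The exponent is optimal]\label{prop:sharp}
Let $K>0$ and $\gamma_0=\pi/(2\arctan(1/K))$. For every $\varepsilon\in(0,1)$ and every $m$, there is a two-subdomain problem satisfying the hypotheses of Theorem~\ref{thm:main} with this $K$ and with $L\Theta\le C_K/\varepsilon$, and an $r_0$, such that
\[
|r_m|\ge\frac12\Bigl(\frac{1-\varepsilon^{\gamma_0}}{1+\varepsilon^{\gamma_0}}\Bigr)^m|r_0| .
\]
\end{proposition}

\begin{proof}
Take $S_1=S_2=0$ and a direct sum of blocks, each with one unknown on either face:
\[
A_O^{-1}=b\begin{pmatrix}1&1-\varepsilon\\1-\varepsilon&1\end{pmatrix},\qquad A_j^c=\frac1{\mathrm is},\qquad b=1\pm\mathrm iK,\quad s\in\mathbb R\setminus\{0\}.
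\]
Use the values of $B_Op_1$ and $B_Op_2$ as coordinates, and set $\zeta=\mathrm is/b$. The vectors $(1,-1)/\sqrt2$ and $(1,1)/\sqrt2$ diagonalize $\fg$, with values $b+\varepsilon\bar b$ and $b+(2-\varepsilon)\bar b$. So \eqref{eq:K} holds. By \eqref{eq:core} they also diagonalize $\cT$, with eigenvalues
\[
t(\zeta)=\frac{\zeta+\varepsilon}{\zeta+1}\qquad\text{and}\qquad\frac{\zeta+2-\varepsilon}{\zeta+1}.
\]
The number $\zeta$ ranges over the two lines through $0$ that make an angle $\beta_0$ with the real axis. Hence $L\Theta\le C_K/\varepsilon$.

Let $\pi$ have degree at most $m$, with $\pi(0)=1$. The function
\[
\pi(t(\zeta))\Bigl(\frac{1-(-\zeta)^{\gamma_0}}{1+(-\zeta)^{\gamma_0}}\Bigr)^m
\]
is bounded and holomorphic in the wedge $|\arg(-\zeta)|<\beta_0$, and its second factor has modulus one on the boundary. The maximum principle at $\zeta=-\varepsilon$ bounds the supremum of $|\pi(t(\zeta))|$ over the boundary from below by $\bigl((1-\varepsilon^{\gamma_0})/(1+\varepsilon^{\gamma_0})\bigr)^m$. Each $t(\zeta)$ is also an eigenvalue of the corresponding block of $T$. We conclude by sampling the boundary finely and applying \eqref{eq:worst}.
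\end{proof}

In this example the block with $s=\mp K$ has the eigenvalue $1-t(\zeta)$ of modulus $(1-\varepsilon)\sqrt{1+K^2}$. For small $\varepsilon$ the fixed point iteration therefore diverges, so Krylov acceleration is essential in Theorem~\ref{thm:main}.

Next consider a ring of $N$ identical cells, each made of one core and one component of a two-fold decomposition, with the same transmission matrices in every cell. Then $A$ and $T$ are block circulant, with symbols $A(\zeta)$ and $T(\zeta)$ for $|\zeta|=1$. Winding numbers are a classical obstruction to the stability of Toeplitz matrices \cite{BS}. The point here is that no transmission condition removes the obstruction.

\begin{proposition}[Well-posedness cannot replace dissipativity]\label{prop:wind}
Suppose that $\det A(\zeta)$ does not vanish on the unit circle, so that $|A^{-1}|$ is bounded independently of $N$, and that its winding number is nonzero. Fix any transmission matrices for which $B_O$ and $B_j$ are invertible. Then, for every $m$,
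\[
\sup_{r_0\ne0}|r_m|/|r_0|\longrightarrow1\qquad\text{as }N\to\infty .
\]
\end{proposition}

\begin{proof}
Let $G_d+G_o$ be the restriction of $B_O^{-1}$ to the faces, where $G_d$ collects the blocks $\Sigma_j\times\Sigma_j$. Let $J$ be the injection of the face unknowns into the core unknowns, and set
\[
\mathcal M_w=\begin{pmatrix}\sum_j(A_j^c-S_j)&J\\J^T&-G_d-wG_o\end{pmatrix}.
\]
By \eqref{eq:core}, in the coordinates $y=B_OP$, the matrix $\mathcal M_0^{-1}\mathcal M_1$ is block triangular with diagonal blocks $I$ and $\cT$. Now consider the system
\[
\sum_j(A_j^c-S_j)u+Jy=0,\qquad u=P\ \text{ on the faces},\qquad B_OP=y .
\]
Its determinant is $\pm\det A$. Eliminating $P$ shows that it is also $\pm\det B_O\det\mathcal M_1$.

The same identities hold for the symbols. The determinants of the symbols of $B_O$ and $\mathcal M_0$ do not depend on $\zeta$, since these matrices are block diagonal. Thus $\det T(\zeta)=\det\cT(\zeta)$ is a nonzero constant multiple of $\det A(\zeta)$.

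Let $X$ be the union of the spectra of the $T(\zeta)$. The winding number of $\det(T(\zeta)-t)$ is locally constant for $t\notin X$. It vanishes for large $t$ and is nonzero at $t=0$. So $0$ lies in a bounded component of $\mathbb C\setminus X$, and $\max_X|\pi|\ge1$ whenever $\pi(0)=1$. For large $N$, any finite subset of $X$ is approximated by eigenvalues belonging to distinct $N$th roots of unity, and the corresponding eigenvectors are orthogonal. We conclude with \eqref{eq:worst}.
\end{proof}

The proposition applies, for every two-fold periodic decomposition, to the centered discretization of $cu+au'-\nu u''$ with $a\ne0$ and $-4\nu/h^2<c<0$. Indeed, its symbol $c+\mathrm i(a/h)\sin\phi+2\nu h^{-2}(1-\cos\phi)$ describes an ellipse around the origin.

\begin{remark}[Some condition on $\ell$ is needed]
Discretize $u-u''$ by lumped linear elements with $h=1$ on a ring with an even number $n\ge4$ of nodes, so that $A$ has the stencil $(-1,3,-1)$. Let $\cN_j=\{j-1,j,j+1\}$, let $D_j$ select the node $j$, and use the Robin parameter $1/2$. Here $O$ is the whole ring and $\ell=1$. We find
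\[
B_j=\begin{pmatrix}2&-1&0\\-1&3&-1\\0&-1&2\end{pmatrix},\qquad(M^{-1}f)_j=\tfrac14(f_{j-1}+2f_j+f_{j+1}).
\]
Thus $M^{-1}$ annihilates $f_j=(-1)^j$, although $A$ and all the $B_j$ are symmetric positive definite.
\end{remark}

\section{The reaction-convection-diffusion equation}\label{sec:rcd}

We consider the model problem of \cite{BCNT} with Dirichlet conditions,
\[
c_0u+\dive(\mathbf au)-\dive(\nu\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega ,
\]
in a bounded polyhedral domain. The coefficients are real, bounded and measurable. With $\tilde c=c_0+\frac12\dive\mathbf a$, we assume
\[
0<\tilde c_-\le\tilde c\le\tilde c_+,\qquad0<\nu_-\le\nu\le\nu_+,\qquad|\mathbf a|\le a_+ .
\]
For a union $\omega$ of elements, set
\[
a_\omega(u,v)=\int_\omega\Bigl(\tilde c\,u\bar v+\tfrac12(\mathbf a\cdot\nabla u)\bar v-\tfrac12u\,\mathbf a\cdot\nabla\bar v+\nu\nabla u\cdot\nabla\bar v\Bigr).
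\]
We use Lagrange elements of fixed degree on a shape regular simplicial mesh of size $h\le1$, and we identify finite element functions with their nodal vectors. The matrices $A_O$ and $A_j^c$ represent $a_\omega$ on the overlap zone and on the cores. The matrix $S_j$ represents $\int\alpha u\bar v$ over the $j$th face, with a bounded Robin parameter $\alpha\ge0$. Since
\[
\Re a_\omega(v,v)=\int_\omega\bigl(\tilde c|v|^2+\nu|\nabla v|^2\bigr),
\]
we are in the coercive setting of section~\ref{subsec:comments}. The diagonal of $D_j$ consists of the nodal values of a function $\chi_j$ with $0\le\chi_j\le1$ and $|\nabla\chi_j|\le C_{\mathrm{PU}}/\delta$, where $\delta$ is the width of the overlap. GMRES is run in the norm \eqref{eq:star}, with a tolerance $\varepsilon\in(0,1)$.

We say that the decomposition consists of \emph{straight strips} if $\Omega=(0,X)\times\Omega'$, the components of $O$ are slabs $(x_j,x_j+\delta)\times\Omega'$ resolved by the mesh, and the cores have width at least $H$.

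\begin{theorem}\label{thm:rcd}
\leavevmode
\begin{enumerate}
\item[(i)] For every two-fold decomposition and every $\alpha\ge0$, GMRES converges in at most $(2\cK)^{C\cK}\log(2/\varepsilon)$ iterations. Here $C$ is absolute and
\begin{equation}\label{eq:Krcd}
\cK=C_1\Bigl(\frac{\tilde c_+}{\tilde c_-}+\frac{a_+}{\tilde c_-\delta}+\frac{\nu_+}{\delta\sqrt{\nu_-\tilde c_-}}\Bigr),
\end{equation}
where $C_1$ depends only on $d$, the degree, the shape regularity and $C_{\mathrm{PU}}$.
\item[(ii)] For straight strips and $\alpha=\delta^{-1/3}$, with $\delta\le\delta_0$, GMRES converges in at most
\[
C_2\,\delta^{-1/3}\log\frac1{\delta\varepsilon}
\]
iterations. Here $C_2$ and $\delta_0>0$ depend only on the same quantities as $C_1$, on $H$, and on the bounds for the coefficients.
\end{enumerate}
\end{theorem}

\subsection{Estimates for the assumptions of Theorem~\ref{thm:main}}

In this subsection, $\|\cdot\|_\omega$ is the $L^2(\omega)$ norm, except that $\|\cdot\|_O$ keeps its meaning from \eqref{eq:CD}. We first bound the commutator element by element. This avoids the continuity constant of the bilinear form, which is unbounded as $\nu\to0$.

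\begin{lemma}\label{lem:comm}
The constants in \eqref{eq:CD} can be chosen so that $\cK$ is given by \eqref{eq:Krcd}.
\end{lemma}

\begin{proof}
On an element $e$ of diameter $h_e$, let $\chi_e$ be a value of $\chi_j$ on $e$ and set $\widehat Dv=D_jv-\chi_ev$. Equivalence of norms on the reference element and the inverse inequality give
\[
\|\widehat Dv\|_e\le C\min(1,h_e/\delta)\|v\|_e,\qquad\|\nabla\widehat Dv\|_e\le C\delta^{-1}\|v\|_e .
\]
Hence $C_D\le C\bigl(\sqrt{\tilde c_+/\tilde c_-}+\delta^{-1}\sqrt{\nu_+/\tilde c_-}\bigr)$. The constant $\chi_e$ cancels in the commutator:
\[
([D_j,A_O]v,w)=\sum_{e\subset O}\bigl(a_e(v,\widehat Dw)-a_e(\widehat Dv,w)\bigr).
\]
Using $h_e\|\nabla v\|_e\le C\|v\|_e$ in the convective term, we get
\[
|a_e(v,\widehat Dw)|\le C\Bigl(\tilde c_++\frac{a_+}\delta\Bigr)\|v\|_e\|w\|_e+C\frac{\nu_+}\delta\|\nabla v\|_e\|w\|_e .
\]
The other term satisfies the same bound with $v$ and $w$ exchanged. Summation over $e$ and the Cauchy--Schwarz inequality give the result.
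\end{proof}

For a thin overlap the commutator is large, but the form $\fg$ is nearly Hermitian.

\begin{lemma}\label{lem:thinK}
For straight strips and constant $\alpha>0$, estimate \eqref{eq:K} holds with
\[
K=(a_++2\alpha)\Bigl(\frac\delta{\alpha\nu_-}+\frac{\delta^2}{\nu_-^2}\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Consider one slab $\omega$, with faces $\Sigma_1$ and $\Sigma_2$. Let $\tau_1$ and $\tau_2$ be the contributions of $p_1$ and $p_2$ on $\omega$ to $\tau(\bp)$, so that $\tau_1\ge\nu_-\|\nabla p_1\|_\omega^2+\alpha\|p_1\|_{\Sigma_2}^2$. Integration across the slab gives
\begin{equation}\label{eq:poinc}
\|p_1\|_\omega\le\sqrt\delta\,\|p_1\|_{\Sigma_2}+\delta\|\nabla p_1\|_\omega\le\Bigl(\frac\delta\alpha+\frac{\delta^2}{\nu_-}\Bigr)^{1/2}\tau_1^{1/2},
\end{equation}
and likewise for $p_2$. Put $Q=\|\nabla p_1\|_\omega\|p_2\|_\omega+\|p_1\|_\omega\|\nabla p_2\|_\omega$.

In \eqref{eq:Img}, the Hermitian part of $B_O$ contributes nothing, and the convective part contributes at most $a_+Q$. The remaining terms are
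\[
-2\alpha\Im\Bigl(\int_{\Sigma_1}p_1\bar p_2+\int_{\Sigma_2}p_2\bar p_1\Bigr)=\pm2\alpha\Im\int_\omega\partial_{x_1}(p_1\bar p_2),
\]
and they are bounded by $2\alpha Q$. By \eqref{eq:poinc}, $(a_++2\alpha)Q\le2K\sqrt{\tau_1\tau_2}\le K(\tau_1+\tau_2)$. We conclude by summing over the slabs.
\end{proof}

In the next lemma and in the proof that follows it, $\lesssim$ hides constants with the dependence stated in Theorem~\ref{thm:rcd}(ii).

\begin{lemma}\label{lem:thinTheta}
For straight strips, constant $\alpha\in[1,1/\delta]$ and $\delta\le\min(1,H^2)$,
\[
\|\bp\|^2\lesssim\bigl(\alpha+(\alpha\delta)^{-1/2}\bigr)\Re\fg(\cT\bp,\bp)\qquad\text{for all }\bp\in\cP .
\]
\end{lemma}

\begin{proof}
Let $\bx=\cT\bp$, $\bp'=\bp-\bx$ and $b_j^2=\Re(B_Op_j',p_j')$. We first extend $p_j'$ into the $j$th core. Put $\sigma=\sqrt{\delta/\alpha}\in[\delta,H]$. In coordinates where an adjacent slab $\omega$ is $\{0<x_1<\delta\}$ and the core lies in $\{x_1<0\}$, the function
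\[
(1+x_1/\sigma)_+\ p_j'\bigl(\dist(x_1,2\delta\mathbb Z),x'\bigr)
\]
agrees with $p_j'$ on the face and vanishes on the rest of the boundary of the core. Its squared $H^1$ norm is
\[
\lesssim\frac\sigma\delta\|\nabla p_j'\|_\omega^2+\frac1{\sigma\delta}\|p_j'\|_\omega^2\lesssim\Bigl(\frac\sigma\delta+\frac1{\alpha\sigma}\Bigr)b_j^2=2(\alpha\delta)^{-1/2}b_j^2 ,
\]
by \eqref{eq:poinc} and $\alpha\delta\le1$. Add the extensions from the (at most two) adjacent slabs and apply the Scott--Zhang operator \cite{SZ}. This operator is $H^1$-stable and preserves finite element boundary values. We obtain a finite element function $\hat p_j$ on the core, equal to $p_j'$ on $\Sigma_j$, with $\|\hat p_j\|_{H^1}\lesssim(\alpha\delta)^{-1/4}b_j$.

Now test \eqref{eq:core} with $\hat p_j$ and use the trace inequality on the core:
\[
b_j^2=\Re\bigl[(S_ju_j,p_j')-(A_j^cu_j,\hat p_j)\bigr]\lesssim\bigl(\alpha^{1/2}+(\alpha\delta)^{-1/4}\bigr)\,b_j\,\bigl(\Re(A_j^cu_j,u_j)\bigr)^{1/2}.
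\]
Finally, $\|\bp\|^2\le3\tau(\bp)\le6\sum_jb_j^2+6\tau(\bx)$, and the claim follows from \eqref{eq:identity}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rcd}]
Part (i) follows from Corollary~\ref{cor:coercive} and Lemma~\ref{lem:comm}.

For part (ii), Lemma~\ref{lem:thinK} gives $K\lesssim\delta^{1/3}$. Corollary~\ref{cor:coercive} and Lemma~\ref{lem:comm} then give $L\lesssim1$ and $C_0\lesssim\delta^{-2}$. Lemma~\ref{lem:thinTheta} and \eqref{eq:gcont} give $\Theta\lesssim\delta^{-1/3}$. Take $\beta=\beta_0-\delta^{1/3}$ in \eqref{eq:gmres}. Since $\beta_0\ge\pi/2-K$, we have $\pi/(2\beta)=1+O(\delta^{1/3})$, and so $\vartheta^{-1}\lesssim\delta^{-1/3}$. The prefactor in \eqref{eq:gmres} is polynomial in $1/\delta$, and the result follows.
\end{proof}

\subsection{Summary of the constants}

For straight strips, the estimates of this section are the following.
\[
\begin{array}{l|cccc}
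 & K & L & \Theta & \text{iterations}\\ \hline
\text{any }\delta,\ \text{any }\alpha\ge0 & \cK & O(\cK) & O(\cK^2) & (2\cK)^{C\cK}\log(2/\varepsilon)\\
\delta\le\delta_0,\ \alpha=\delta^{-1/3} & O(\delta^{1/3}) & O(1) & O(\delta^{-1/3}) & O\bigl(\delta^{-1/3}\log(1/(\delta\varepsilon))\bigr)
\end{array}
\]
Neither line depends on $h$ or on $N$. The first line holds for all two-fold decompositions, and it is uniform as $\nu_+\to0$ with $\nu_+/\nu_-$ bounded, for arbitrary bounded flows, including recirculating ones. It contains the two ratios $\sqrt{\nu/\tilde c}/\delta$ and $|\mathbf a|/(\tilde c\,\delta)$ that must be small in the analysis of SORAS in \cite{BCNT}. For ORAS they only affect the rate. The constants in the second line depend on the viscosity.

The operator $\cT$ is independent of the partition of unity, by \eqref{eq:core}. Replacing the $D_j$ by other admissible matrices, for instance Boolean ones, or replacing \eqref{eq:star} by the Euclidean norm, thus changes only $C_0$ in \eqref{eq:gmres}. This constant enters the iteration count through its logarithm.

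With cross points, Theorem~\ref{thm:scal} applies to this problem when $\alpha$ is bounded below by a positive constant and \eqref{eq:ell} holds, but its constants depend on the mesh. We do not prove a bound that is uniform in the mesh size and in the viscosity in that case.

\end{document}
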